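\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\interior}{int}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{asmp}{Assumption}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bL}{\mathbf{L}}

\begin{document}

\title{Safe and exact GNE seeking for unknown passive agents in monotone games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonlinear, observable, equilibrium-independent passive agents whose joint output must stay in a compact set given by smooth convex inequalities, possibly nonseparable. We give a fully-distributed output feedback that keeps the constraints satisfied at all times and, in every Lipschitz monotone game, drives the entire state to rest at an exact variational generalized Nash equilibrium (GNE). The agents share the constraint functions, a Slater point, a clock and a lower bound on the initial distance to the boundary, and communicate over a connected undirected graph. They need no model of their dynamics and no knowledge of the others' initial actions. The feedback uses a vanishing barrier weight, a growing consensus weight and a vanishing damping weight. We show that the guarantee holds for the whole class exactly when the damping weight is not integrable. In strongly monotone games, under a strict passivity condition, a constant consensus weight gives exponential convergence to the exact equilibrium.
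\end{abstract}

\section{Introduction}
When the actions in a game are outputs of physical systems, shared constraints often describe limits that may never be exceeded. A controller seeking a generalized Nash equilibrium (GNE) must then be \emph{safe}: it must respect the constraints throughout the transient. This is difficult when the equilibrium lies on the boundary of the feasible set, no agent observes the joint action, and unmeasured internal states push the actions outwards.

Romano and Pavel \cite{RP} addressed this problem for a class of nonlinear equilibrium-independent passive (EIP) agents, using a logarithmic barrier of fixed weight. Their fully-distributed result \cite[Thm.~3]{RP} gives safety and exponential stability of an $\varepsilon$-GNE. It requires a strongly monotone game, a strict form of passivity, a large gain, initial estimates near the true joint action, and an estimator that is sufficiently fast for the given initial condition.

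Exact convergence has since been obtained in other settings. Allibhoy and Cort\'es \cite{AC} constructed safe centralized flows for monotone variational inequalities. Meng, Li and Pavel \cite{MLP} used control barrier functions for safe, exact, distributed GNE seeking under partial-decision information. They treat strongly monotone games, affine constraints and multi-integrator agents, and leave nonlinear constraints and nonlinear players open. They also report an exactly convergent refinement of the log-barrier method (their reference [29]), which we know only through their account. We do not claim that exactness through a vanishing barrier weight is new; see also \cite{FPPR}. Merely monotone games are treated in \cite{GPa,LP}, and nonseparable constraints under partial information in \cite{TLB}, without a guarantee that coupled constraints hold during the transient.

\textit{Contributions.} We keep the agent class and the information pattern of \cite{RP}: the feasible set is compact, the graph is connected and undirected, and each agent knows the constraint functions but measures only its own action. In addition, the agents share a Slater point, a clock and a lower bound on the initial distance to the boundary.
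\begin{enumerate}
\item Theorem~\ref{thm:main} gives safety and convergence of the \emph{whole state} to an \emph{exact} variational GNE in every Lipschitz \emph{monotone} game. Strict passivity is not needed, so lossless agents are covered. The parameters are explicit and independent of the costs, the agents' models, their internal initial states and the graph's edges. The consensus weight grows without bound, but the inputs tend to zero if the storage functions are $C^3$.
\item Theorem~\ref{thm:strong} treats strongly monotone games with a constant consensus weight. Under the strict passivity condition of \cite{RP}, it gives exponential convergence to the exact equilibrium.
\item Theorem~\ref{thm:sharp} shows that the non-integrability condition in Theorem~\ref{thm:main} is necessary for our feedback.
\end{enumerate}

The design makes the true joint action a convex combination of the agents' estimates and one further feasible point. Each agent keeps its own estimate feasible, so safety holds however inaccurate the estimates are. The further point leaves room to damp internal oscillations. It displaces the target only along a line segment, so we never have to track a central path.

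Several ingredients are borrowed. The estimator combines average tracking, as used in aggregative games \cite{KNS}, with the sum-preserving gradient method of \cite{XB}. One filter is the heavy anchor of \cite{GPa}. The other is a saturated, vanishing version of a parallel feedforward compensator \cite{LP}. The use of a singular feedback to dominate unknown drift appears in \cite{RP} and in funnel control \cite{IRS}.

Sections~\ref{sec:background} and \ref{sec:problem} give the background and the problem. Section~\ref{sec:feedback} defines the feedback and proves safety. Sections~\ref{sec:monotone} and \ref{sec:strong} prove convergence. Section~\ref{sec:robots} considers flexible robots and proves the necessity result.

\emph{Notations}: $\|\cdot\|$ is the Euclidean or induced norm, $\col$ stacks vectors, and $A^\dagger$ is the pseudoinverse. In proofs, $C$ and $\kappa$ are positive constants that are independent of time, may depend on the solution, and may change from line to line.

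\section{Background}\label{sec:background}
\subsection{The Logarithmic Barrier}
Let $g_1,\dots,g_p:\reals^m\to\reals$ be convex and $C^2$. Suppose $\Omega=\{y:g(y)\le0\}$ is compact and $g<0$ somewhere. On $\interior\Omega=\{y:g(y)<0\}$ define
\[
b(y)=b_0-\sum_{\ell=1}^p\log(-g_\ell(y)),
\]
with $b_0$ chosen so that $b\ge0$. Then $b$ is convex and its sublevel sets are compact subsets of $\interior\Omega$. For $y\in\interior\Omega$, $v\in\Omega$ and $w\in\reals^m$,
\begin{equation}\label{eq:barrier}
\nabla b(y)^\top(v-y)\le p,\qquad (\nabla b(y)^\top w)^2\le p\,w^\top\nabla^2b(y)w .
\end{equation}
The first inequality follows from $\nabla g_\ell(y)^\top(v-y)\le-g_\ell(y)$. The second follows from $\nabla^2b\succeq\sum_\ell\nabla g_\ell\nabla g_\ell^\top/g_\ell^2$ and Cauchy--Schwarz.

\subsection{Graph Theory}
Let $L$ be the Laplacian of a connected undirected graph on $\mathcal I=\{1,\dots,N\}$, with neighbour sets $\mathcal N_i$. The matrix $\bL=L\otimes I_m$ has range
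\[
\mathcal Z=\Big\{\col(z^i)_{i\in\mathcal I}\in\reals^{Nm}:\sum_iz^i=0\Big\}.
\]
The matrix $\bL^\dagger$ is positive definite on $\mathcal Z$, and $\bL^\dagger\bL$ is the orthogonal projection onto $\mathcal Z$.

\section{Problem Formulation}\label{sec:problem}
Agent $i\in\mathcal I$ has action $y_i\in\reals^{m_i}$ and faces the problem
\begin{equation}\label{eq:game}
\min_{y_i}\ \mathcal J_i(y_i,y_{-i})\quad\text{s.t.}\quad g(y)\le0,
\end{equation}
where $y=\col(y_i)\in\reals^m$. Let $\mathcal R_i$ be the selection matrix with $\mathcal R_iy=y_i$, and let $F(y)=\col(\nabla_i\mathcal J_i(y))$ be the pseudo-gradient.

\begin{asmp}\label{as:set}
The $p$ components of $g$ are convex and $C^2$. The set $\Omega=\{y:g(y)\le0\}$ is compact, with diameter $D$, and $g(y^\circ)<0$ for a given $y^\circ$. Each $\mathcal J_i$ is convex and $C^1$ in $y_i$ on an open convex set containing $\Omega$.
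\end{asmp}

\begin{asmp}\label{as:game}
On $\Omega$, $F$ is $\theta$-Lipschitz and $(y-y')^\top(F(y)-F(y'))\ge\mu\|y-y'\|^2$, where $\mu\ge0$.
\end{asmp}

\begin{defn}
A point $y^*\in\Omega$ is a variational GNE (vGNE) if $(v-y^*)^\top F(y^*)\ge0$ for all $v\in\Omega$.
\end{defn}

A vGNE exists because $F$ is continuous and $\Omega$ is compact and convex \cite[Cor.~2.2.5]{FP}. It is a GNE of \eqref{eq:game}, and it is unique if $\mu>0$.

The actions are the outputs of
\begin{equation}\label{eq:plant}
\mathcal P_i:\quad \dot x_i=f_i(x_i)+G_iu_i,\qquad y_i=G_i^\top\nabla V_i(x_i),\qquad x_i\in\reals^{n_i}.
\end{equation}

\begin{asmp}\label{as:plant}
For every $i\in\mathcal I$:
\begin{enumerate}[a)]
\item $f_i$ is Lipschitz and $G_i$ has full column rank;
\item $V_i$ is strongly convex, $\nabla V_i$ is Lipschitz, and $-f_i\circ(\nabla V_i)^{-1}$ is monotone;
\item for each $v_i\in\reals^{m_i}$ there is $\pi_i(v_i)$ with $f_i(\pi_i(v_i))=0$ and $G_i^\top\nabla V_i(\pi_i(v_i))=v_i$;
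\item the only solution of $\dot x_i=f_i(x_i)$ on $[0,\infty)$ with $y_i\equiv v_i$ is $x_i\equiv\pi_i(v_i)$.
\end{enumerate}
\end{asmp}

\begin{asmp}\label{as:graph}
The agents communicate over a fixed, connected, undirected graph.
\end{asmp}

Assumption~\ref{as:plant} is \cite[Assumption~3]{RP}, with observability required only at zero input. We write $x\in\reals^n$, $u$, $f$ and $\pi$ for the stacked quantities, $G$ for the block-diagonal matrix of the $G_i$, and $V=\sum_iV_i$. Let $\underline\nu$ be the strong convexity modulus of $V$ and $\bar\nu$ the Lipschitz constant of $\nabla V$. The usual EIP storage function \cite{SP} is
\[
S(x,v)=V(x)-V(\pi(v))-\nabla V(\pi(v))^\top(x-\pi(v)).
\]
Put $E(x,v)=-(\nabla V(x)-\nabla V(\pi(v)))^\top f(x)$. Assumption~\ref{as:plant}(b,c) gives $E\ge0$ and
\begin{equation}\label{eq:eip}
\tfrac{\underline\nu}{2}\|x-\pi(v)\|^2\le S\le\tfrac{\bar\nu}{2}\|x-\pi(v)\|^2,\qquad
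\nabla_xS^\top(f(x)+Gu)=-E+(y-v)^\top u .
\end{equation}
We will let $v$ move with time. The regularity needed for this is already implied by Assumption~\ref{as:plant}.

\begin{lemma}\label{lem:affine}
Under Assumption~\ref{as:plant}, $\nabla V(\pi(v))=w_0+Pv$ for some vector $w_0$ and matrix $P$. Moreover, $\pi$ is Lipschitz, $S$ is $C^1$, and $\nabla_vS(x,v)=P^\top(\pi(v)-x)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:affine}.
\end{proof}

\begin{defn}
For $\delta>0$, a state $x(0)$ is $\delta$-feasible if the closed ball of radius $\delta$ about $y(0)$ lies in $\Omega$.
\end{defn}

Every state with $y(0)\in\interior\Omega$ is $\delta$-feasible for some $\delta$, however large its internal components are. Agent $i$ knows $\nabla_i\mathcal J_i$, $g$, $y^\circ$, $N$, $\delta$ and the time, and it measures $y_i$. The goal is to keep $y(t)$ in $\Omega$ while $x(t)\to\pi(y^*)$ for a vGNE $y^*$.

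\section{Fully-Distributed Barrier Feedback}\label{sec:feedback}
The feedback uses a barrier weight $\rho(t)$, a consensus weight $c(t)$ and a damping weight $\gamma(t)$.

\begin{asmp}\label{as:weights}
The functions $\rho>0$, $c>0$ and $\gamma\ge0$ are $C^2$ on $[0,\infty)$. The weights $\rho$ and $\gamma$ are nonincreasing, $c$ is nondecreasing, and $\dot\rho/\rho$, $\dot c/c$, $\dot\gamma$, $\ddot\gamma$ are bounded. Finally, $\gamma(0)\ge2D/\delta$ and $\gamma(t)\to0$.
\end{asmp}

For $s=\col(s_i)\in\reals^m$, let $\Psi(s)=\sum_i(\sqrt{1+\|s_i\|^2}-1)$. This function is convex, and its gradient $\psi$ has blocks $\psi_i(s_i)=s_i/\sqrt{1+\|s_i\|^2}$. It satisfies
\begin{equation}\label{eq:psi}
\|\psi(s)\|\le\sqrt N,\qquad \max\{\Psi(s),\|\psi(s)\|^2\}\le s^\top\psi(s),\qquad 0\preceq\nabla^2\Psi\preceq I.
\end{equation}
Set $r=\delta/(2\sqrt N)$ and $\hat y_i=y_i(0)+(y_i(0)-y_i^\circ)/\gamma(0)$. Agent $i$ has controller states $z^i\in\reals^m$ and $a_i,s_i\in\reals^{m_i}$. It computes, in order,
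\begin{equation}\label{eq:feedback}
\begin{split}
\eta_i&=y_i+\gamma\,\big(y_i-\hat y_i+r\psi_i(s_i)\big),\\
\by^i&=y^\circ+N\mathcal R_i^\top(\eta_i-y_i^\circ)+z^i,\\
q^i&=\rho\nabla b(\by^i)+c\,\by^i,\\
u_i&=-\nabla_i\mathcal J_i(\by^i)-(\mathcal R_iq^i-c\,\eta_i)-(\eta_i-a_i).
\end{split}
\end{equation}
It sends $q^i$ to its neighbours and integrates
\begin{equation}\label{eq:filters}
\dot z^i=-\sum_{j\in\mathcal N_i}(q^i-q^j),\qquad \dot a_i=\eta_i-a_i,\qquad \dot s_i=u_i-s_i,
\end{equation}
from $z^i(0)=0$, $a_i(0)=y_i^\circ$ and $s_i(0)=0$. Here $\eta_i$ is a modified action and $\by^i$ is agent $i$'s estimate of $\eta$. The choice of $\hat y$ gives $\eta(0)=\by^i(0)=y^\circ$.

Denote the closed loop \eqref{eq:plant}, \eqref{eq:feedback}, \eqref{eq:filters} by $\Sigma$. Since $\dot z=-\bL q$, we take $z\in\mathcal Z$. The vector field is locally Lipschitz on the open set of times and states where all $\by^i\in\interior\Omega$. Hence $\Sigma$ has a unique maximal solution. Along it,
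\begin{equation}\label{eq:convex}
\eta=\frac1N\sum_i\by^i,\qquad y=\frac{\eta+\gamma\tilde y}{1+\gamma},\qquad\text{where }\tilde y=\hat y-r\psi(s).
\end{equation}
We have $\|\hat y-y(0)\|\le\delta/2$ and $\|\tilde y-y(0)\|\le\delta$. If $x(0)$ is $\delta$-feasible, then $\hat y,\tilde y\in\Omega$. As long as the solution exists, therefore,
\begin{equation}\label{eq:safe}
\eta\in\interior\Omega,\qquad y\in\interior\Omega,\qquad\|\eta-y\|\le\gamma D.
\end{equation}
Safety thus reduces to existence for all time, which we prove using two estimates.

Write $e^i=\by^i-\eta$, $d^2=\frac1N\sum_i\|e^i\|^2$, $h=\col(\mathcal R_iq^i-c\eta_i)$ and $\bF(\by)=\col(\nabla_i\mathcal J_i(\by^i))$. Then
\begin{equation}\label{eq:input}
u=-\bF(\by)-h-(\eta-a),\qquad\|\bF(\by)-F(\eta)\|\le\theta\sqrt N\,d .
\end{equation}
Consider the penalty
\[
\Phi(t,\eta,z)=\frac\rho N\sum_ib(\by^i)+\frac c2d^2\ge0,
\]
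which is convex in $(\eta,z)$. For a direction $(\eta',z')\in\reals^m\times\mathcal Z$, we have
\begin{equation}\label{eq:gradient}
\frac1N\sum_i\big(\rho\nabla b(\by^i)+c\,e^i\big)^\top\big(N\mathcal R_i^\top\eta_i'+z'^{\,i}\big)=h^\top\eta'+\frac1Nq^\top z',
\end{equation}
because $\rho\nabla b(\by^i)+ce^i=q^i-c\eta$ and $\sum_iz'^{\,i}=0$. Since $\sum_ie^i=0$, the left side is the derivative of $\Phi$ in that direction.

For $v\in\Omega$, define $z_v\in\mathcal Z$ and $\bar y_v(t)\in\Omega$ by
\[
z_v^i=v-y^\circ-N\mathcal R_i^\top(v_i-y_i^\circ),\qquad \bar y_v=\frac{v+\gamma\hat y}{1+\gamma}.
\]
They satisfy
\begin{equation}\label{eq:errors}
\by^i-v=N\mathcal R_i^\top(\eta_i-v_i)+z^i-z_v^i,\qquad \eta-v=(1+\gamma)(y-\bar y_v)+\gamma r\psi(s).
\end{equation}
The closed-loop storage and its dissipation rate are
\begin{align*}
W_v&=(1+\gamma)S(x,\bar y_v)+\gamma r\Psi(s)+\tfrac12\|a-v\|^2+\tfrac1{2N}(z-z_v)^\top\bL^\dagger(z-z_v),\\
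\Lambda_v&=(1+\gamma)E(x,\bar y_v)+\gamma r\,s^\top\psi(s)+\|\eta-a\|^2+\tfrac c2d^2 .
\end{align*}
Every term in these two expressions is nonnegative.

\begin{lemma}\label{lem:diss}
Let Assumptions~\ref{as:set}--\ref{as:weights} hold and let $x(0)$ be $\delta$-feasible. For every $v\in\Omega$, the solution of $\Sigma$ satisfies
\begin{equation}\label{eq:diss}
\dot W_v\le-(\eta-v)^\top F(\eta)+\rho B_v+\frac{N\theta^2}{2c}\|\eta-v\|^2-\Lambda_v+C_0|\dot\gamma|\sqrt{W_v},
\end{equation}
where $C_0=D\|P\|\sqrt{2/\underline\nu}$ and $B_v=\frac1N\sum_i(v-\by^i)^\top\nabla b(\by^i)\le p$.
\end{lemma}
\begin{proof}
Since $\dot{\bar y}_v=\dot\gamma(\hat y-v)/(1+\gamma)^2$, Lemma~\ref{lem:affine} and \eqref{eq:eip} give
\[
(1+\gamma)\,\dot{\bar y}_v^\top P^\top(\pi(\bar y_v)-x)\le C_0|\dot\gamma|\sqrt{W_v}.
\]
Also $\dot\gamma(S+r\Psi)\le0$. By \eqref{eq:eip} and the second identity in \eqref{eq:errors}, the derivative of the first two terms of $W_v$ is at most
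\[
(\eta-v)^\top u-(1+\gamma)E(x,\bar y_v)-\gamma r\,s^\top\psi(s)+C_0|\dot\gamma|\sqrt{W_v}.
\]
The derivative of the last two terms is $(a-v)^\top(\eta-a)-\frac1Nq^\top(z-z_v)$.

Substitute $u$ from \eqref{eq:input}. The terms containing $\eta-a$ sum to $-\|\eta-a\|^2$. By \eqref{eq:gradient} and \eqref{eq:errors},
\[
-h^\top(\eta-v)-\frac1Nq^\top(z-z_v)=-\frac1N\sum_i\big(\rho\nabla b(\by^i)+ce^i\big)^\top(\by^i-v)=\rho B_v-cd^2 .
\]
Finally, \eqref{eq:input} and Young's inequality give
\[
-(\eta-v)^\top\bF(\by)\le-(\eta-v)^\top F(\eta)+\frac c2d^2+\frac{N\theta^2}{2c}\|\eta-v\|^2 .
\]
Adding these yields \eqref{eq:diss}. The bound $B_v\le p$ follows from \eqref{eq:barrier}.
\end{proof}

\begin{lemma}\label{lem:energy}
Under the hypotheses of Lemma~\ref{lem:diss}, suppose that the solution exists and $x$ is bounded on $[0,T)$, where $T\le\infty$. Then $z$, $a$, $s$ and $\Phi$ are bounded on $[0,T)$. Moreover, with $\omega=1+\|u\|+\|\dot z\|$, the integrals of $\omega^2$ over subintervals of length at most one are uniformly bounded.
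\end{lemma}
\begin{proof}
See Appendix~\ref{app:energy}.
\end{proof}

\begin{lemma}\label{lem:safe}
Under Assumptions~\ref{as:set}--\ref{as:weights}, for every $\delta$-feasible $x(0)$, the solution of $\Sigma$ exists on $[0,\infty)$ and $g(y(t))<0$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Suppose the maximal interval is $[0,T)$ with $T<\infty$, and fix $v\in\Omega$. Since $\eta\in\Omega$, \eqref{eq:diss} gives $\dot W_v\le C(1+\sqrt{W_v})$. Thus $W_v$, and hence $x$, is bounded on $[0,T)$.

By Lemma~\ref{lem:energy}, all states are bounded and $b(\by^i)\le N\Phi/\rho(T)\le C$. Every $\by^i$ therefore stays in a compact subset of $\interior\Omega$. The solution stays in a compact subset of the domain of $\Sigma$, contradicting maximality. So $T=\infty$, and \eqref{eq:safe} applies for all time.
\end{proof}

\section{Exact Convergence in Monotone Games}\label{sec:monotone}
When $\rho\to0$, the estimates may approach the singularity of the barrier. The next lemma shows that the inputs nevertheless vanish.

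\begin{lemma}\label{lem:input}
Under the hypotheses of Lemma~\ref{lem:safe}, suppose that $V$ is $C^3$ and $\rho\to0$. Suppose also that $x\to\pi(y^*)$, $a\to y^*$ and all $\by^i\to y^*$, for some $y^*\in\Omega$. Then $u\to0$ and $\dot z\to0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:input}.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:set}--\ref{as:weights} hold, with $\mu=0$ allowed, and let
\begin{equation}\label{eq:schedule}
\int_0^\infty\Big(\rho+\frac1c\Big)dt<\infty,\qquad\int_0^\infty\gamma\,dt=\infty .
\end{equation}
For every $\delta$-feasible $x(0)$, the solution of $\Sigma$ exists for all time, and:
\begin{enumerate}[a)]
\item $g(y(t))<0$ for all $t\ge0$;
\item there is a vGNE $y^*$ such that $x\to\pi(y^*)$, $s\to0$, and $y$, $a$ and all $\by^i$ tend to $y^*$;
\item $\sup_{t\ge0}\int_t^{t+1}\|u\|^2<\infty$, and $u\to0$ if every $V_i$ is $C^3$.
\end{enumerate}
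One admissible choice is $\rho=(1+t)^{-2}$, $c=(1+t)^2$, $\gamma=2D/(\delta(1+t))$.
\end{thm}
\begin{proof}
Existence and (a) are Lemma~\ref{lem:safe}. Let $\sigma=p\rho+N\theta^2D^2/(2c)$. This function is integrable, and $\int_0^\infty|\dot\gamma|=\gamma(0)$.

\emph{Step 1: boundedness.} Let $v$ be any vGNE. Since $\eta\in\Omega$, monotonicity gives $(\eta-v)^\top F(\eta)\ge(\eta-v)^\top F(v)\ge0$. By \eqref{eq:diss},
\begin{equation}\label{eq:bounded}
\dot W_v+\Lambda_v\le\sigma+C_0|\dot\gamma|\sqrt{W_v},\qquad\text{so}\qquad\frac d{dt}\sqrt{1+W_v}\le\frac{\sigma+C_0|\dot\gamma|}{2}.
\end{equation}
The second inequality bounds $W_v$, so the right side of the first is integrable. Consequently, for every vGNE $v$, $W_v(t)$ has a limit and $\int_0^\infty\Lambda_v<\infty$.

In particular $x$ is bounded, and Lemma~\ref{lem:energy} applies with $T=\infty$. This proves the first claim in (c). All states are bounded, and their derivatives have uniformly bounded $L^2$ norms on unit intervals. The states are therefore uniformly continuous, and so are $\eta$ and the $\by^i$. As $d^2$ and $\|\eta-a\|^2$ are integrable, Barbalat's lemma and \eqref{eq:safe} give
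\begin{equation}\label{eq:agree}
d\to0,\qquad\dot a=\eta-a\to0,\qquad\eta-y\to0.
\end{equation}

\emph{Step 2: an equilibrium is a cluster point.} For each integer $k\ge1$ there is $t_k\ge k$ with
\begin{equation}\label{eq:window}
\int_{t_k}^{t_k+k}s^\top\psi(s)\,dt\le\frac1k .
\end{equation}
Otherwise, since $\gamma$ is nonincreasing and not integrable, we would have
\[
\int_0^\infty\gamma\,s^\top\psi(s)\,dt\ge\frac1k\sum_{j\ge2}\gamma(jk)=\infty,
\]
contrary to Step 1.

By Arzel\`a--Ascoli, pass to a subsequence along which $(x,s,a)(t_k+\cdot)$ converges uniformly on compact subsets of $[0,\infty)$ to a continuous function $(x_\infty,s_\infty,a_\infty)$. By \eqref{eq:window}, $s_\infty\equiv0$. By \eqref{eq:agree}, $a_\infty$ is a constant $y^*\in\Omega$, and the translates of $\eta$, $y$ and all $\by^i$ converge to $y^*$ in the same sense. For each fixed $t\ge0$,
\[
\int_{t_k}^{t_k+t}u=s(t_k+t)-s(t_k)+\int_{t_k}^{t_k+t}s\ \longrightarrow\ 0 .
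\]
Taking limits in the integral form of \eqref{eq:plant} shows that $\dot x_\infty=f(x_\infty)$. The output of $x_\infty$ is constantly $y^*$, so Assumption~\ref{as:plant}(d) gives $x_\infty\equiv\pi(y^*)$.

\emph{Step 3: $y^*$ is a vGNE.} Now let $v\in\Omega$ be arbitrary. Since all states are bounded, $W_v$ is bounded. Integrating \eqref{eq:diss} over any bounded interval $J\subset[0,\infty)$ gives
\begin{equation}\label{eq:gap}
\int_J(\eta-v)^\top F(\eta)\,dt\le\sup W_v+\int_0^\infty\sigma+C_0\gamma(0)\sup\sqrt{W_v}=:C_v .
\end{equation}
Take $J=[t_k,t_k+T]$ and let $k\to\infty$. Then $T(y^*-v)^\top F(y^*)\le C_v$ for every $T>0$. Hence $(y^*-v)^\top F(y^*)\le0$.

\emph{Step 4: convergence.} Step 2, \eqref{eq:errors} and $\gamma\to0$ show that $W_{y^*}(t_k)\to0$. By Steps 1 and 3, $W_{y^*}(t)$ has a limit, which must be zero. Thus $x\to\pi(y^*)$ and $a\to y^*$, and \eqref{eq:agree} gives the limits of $y$ and $\by^i$.

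From $G^\dagger G=I$ we obtain
\begin{equation}\label{eq:s}
\frac d{dt}(s-G^\dagger x)=-(s-G^\dagger x)-G^\dagger(x+f(x)).
\end{equation}
Since $f(x)\to0$, it follows that $s-G^\dagger x\to-G^\dagger\pi(y^*)$, that is, $s\to0$. Lemma~\ref{lem:input} completes (c).
\end{proof}

\begin{remark}
Multi-integrators of a common order $k$ that measure their own states are covered through a change of output, as in \cite{RPm}. Let $\xi^j=(1+\tau\frac d{dt})^jy$ for $0\le j<k$, with a common $\tau>0$ so small that $\|\xi^j(0)-y(0)\|\le\delta/2$. A local feedback transformation gives $\dot\xi^{k-1}=u$. Apply Theorem~\ref{thm:main} to these integrators with margin $\delta/2$. Since $\tau\dot\xi^j=\xi^{j+1}-\xi^j$, each $\xi^j(t)$ is a weighted average of $\xi^j(0)$ and past values of $\xi^{j+1}$. By downward induction, $y=\xi^0$ stays in $\interior\Omega$ and converges to a vGNE.
\end{remark}

\section{Strongly Monotone Games}\label{sec:strong}
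If $\mu>0$, the consensus weight can be constant. For a rate we use the dissipation inequality of \cite[Assumption~5]{RP}.

\begin{asmp}\label{as:strict}
There are $\alpha,\beta>0$ such that $E(x,v)\ge\alpha\|x-\pi(v)\|^2-\beta\|G^\top\nabla V(x)-v\|^2$ for all $x$ and $v$.
\end{asmp}

For $\mu>0$ and constant $\rho$, let $y_\rho\in\interior\Omega$ be the unique zero of $F+\rho\nabla b$. It exists by Brouwer's theorem, applied to the continuous map that sends $y\in\Omega$ to the minimizer of $\rho b(\cdot)+\frac12\|\cdot-y+F(y)\|^2$. This is the $\varepsilon$-GNE, with $\varepsilon=p\rho$, reached in \cite{RP}.

\begin{thm}\label{thm:strong}
Let Assumptions~\ref{as:set}--\ref{as:weights} hold with $\mu>0$ and constant $c\ge N\theta^2/\mu$, and let $x(0)$ be $\delta$-feasible. Then $g(y(t))<0$ for all $t\ge0$, and the following hold.
\begin{enumerate}[a)]
\item Suppose Assumption~\ref{as:strict} holds and $\rho$, $\gamma$, $|\dot\gamma|$ are $O(e^{-\lambda t})$ for some $\lambda>0$. Then $x\to\pi(y^*)$ and $\by^i\to y^*$ exponentially, where $y^*$ is the vGNE. If $V$ is $C^3$, then also $u\to0$.
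\item Suppose $\rho$ is constant and $\gamma(t)=0$ for $t\ge T$. From time $T$ on, the $(x,z,a)$ dynamics are time-invariant, their equilibrium $(\pi(y_\rho),z_{y_\rho},y_\rho)$ is stable in $\reals^n\times\mathcal Z\times\reals^m$, and the solution converges to it. Under Assumption~\ref{as:strict}, the equilibrium is exponentially stable.
\end{enumerate}
\end{thm}
\begin{proof}
Safety is Lemma~\ref{lem:safe}. We first show that Assumption~\ref{as:strict} implies
\begin{equation}\label{eq:coercive}
2\kappa W_v\le\tfrac\mu2\|\eta-v\|^2+\Lambda_v
\end{equation}
for some $\kappa>0$ independent of the state. By \eqref{eq:psi} and \eqref{eq:errors},
\[
\alpha\|x-\pi(\bar y_v)\|^2\le E(x,\bar y_v)+2\beta\|\eta-v\|^2+2\beta\gamma^2r^2s^\top\psi(s).
\]
Also $\Psi(s)\le s^\top\psi(s)$, $\|a-v\|\le\|\eta-a\|+\|\eta-v\|$ and $\|z-z_v\|\le C(d+\|\eta-v\|)$. Since $\gamma\le\gamma(0)$, these bounds control the four terms of $W_v$ and prove \eqref{eq:coercive}.

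(a) Take $v=y^*$. Then $(\eta-v)^\top F(\eta)\ge\mu\|\eta-v\|^2$, so \eqref{eq:diss} and \eqref{eq:coercive} give
\[
\dot W_v\le-2\kappa W_v+p\rho+C_0|\dot\gamma|\sqrt{W_v}\le-\kappa W_v+p\rho+\frac{C_0^2}{4\kappa}\dot\gamma^2 .
\]
Thus $W_v\to0$ exponentially. Since $\|\pi(\bar y_v)-\pi(v)\|\le C\gamma$, the errors in $x$ and $y$ decay exponentially. By \eqref{eq:safe} and \eqref{eq:errors}, so do those in $\eta$ and $\by^i$. Lemma~\ref{lem:input} gives the claim about $u$.

(b) Take $v=y_\rho$. Monotonicity of $\nabla b$ gives
\[
\rho B_v\le\rho(v-\eta)^\top\nabla b(v)=(\eta-v)^\top F(v).
\]
For $t\ge T$ we have $\eta=y$, and $s$ no longer enters the feedback. The computation in Lemma~\ref{lem:diss} then gives, throughout the domain of the $(x,z,a)$ dynamics,
\[
\dot W_v\le-\tfrac\mu2\|y-v\|^2-\Lambda_v .
\]
At $(\pi(v),z_v,v)$ the $q^i$ coincide and $u=0$, so this point is an equilibrium. The function $W_v$ has quadratic upper and lower bounds about it, so it is stable and $x$ is bounded. By Lemma~\ref{lem:energy} and the constancy of $\rho$, the solution stays in a compact subset of the domain.

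Where $\dot W_v=0$ we have $y=a=\by^i=v$, and hence $u=0$. LaSalle's principle and Assumption~\ref{as:plant}(d) give convergence. Under Assumption~\ref{as:strict}, \eqref{eq:coercive} gives $\dot W_v\le-2\kappa W_v$.
\end{proof}

\begin{remark}\label{rem:rate}
Without Assumption~\ref{as:strict}, no safe controller can guarantee exponential convergence of the state. Let $\varsigma(w)=w^3/(1+w^2)$ and consider the agent
\[
\dot y=-\varsigma(y-\xi)+u,\qquad\dot\xi=\varsigma(y-\xi).
\]
It satisfies Assumption~\ref{as:plant} with $V=\frac12(y^2+\xi^2)$ and $\pi(v)=(v,v)$. Let $\Omega=[-1,0]$, $y^*=0$ and $\xi(0)=-1$. If $y\le0$ at all times, then $w=-\xi$ satisfies $\dot w\ge-\varsigma(w)\ge-w^3$ while it is positive. Hence $|\xi(t)|\ge(1+2t)^{-1/2}$.
\end{remark}

\section{Flexible Robots}\label{sec:robots}
Consider the flexible robot of \cite[Sec.~VIII]{RP}, with unit masses, a linear spring and no damper:
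\begin{equation}\label{eq:robot}
\dot x^1=x^2-x^3,\qquad\dot x^2=-x^1+u,\qquad\dot x^3=x^1,\qquad y=x^2 .
\end{equation}
Superscripts denote components. The drift matrix is skew-symmetric, so Assumption~\ref{as:plant}(a--c) holds with $V=\frac12\|x\|^2$ and $\pi(v)=(0,v,v)$. If $u\equiv0$ and $y\equiv v$, then $x^1\equiv0$ and hence $x^3\equiv v$, which proves (d).

Here $E\equiv0$, so Assumption~\ref{as:strict} fails and \cite[Thm.~3]{RP} does not apply. Theorem~\ref{thm:main} applies to any connected network of these robots, in any game satisfying Assumptions~\ref{as:set} and \ref{as:game}. A single robot already shows that its condition on $\gamma$ cannot be relaxed. Note that $2\delta\le D$ whenever a $\delta$-feasible state exists, so Assumption~\ref{as:weights} always forces $\gamma(0)\ge4$.

\begin{thm}\label{thm:sharp}
Let $\rho,c,\gamma$ satisfy Assumption~\ref{as:weights} with $2D/\delta=4$, and let $\rho$, $1/c$ and $\gamma$ all be integrable. Then there are a strongly monotone game satisfying Assumptions~\ref{as:set} and \ref{as:game}, with the single agent \eqref{eq:robot}, and a $\delta$-feasible initial state for which $x(t)$ does not converge under $\Sigma$.
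\end{thm}
\begin{proof}
Take $g(y)=(y,-1-y)$, so that $\Omega=[-1,0]$ and $D=1$. Let $y^\circ=-\frac12$, $\delta=\frac12$ and $\mathcal J(y)=\frac12(y-K)^2$ with $K>0$. Then $\mu=\theta=1$ and $y^*=0$. Put $\Gamma=\int_0^\infty\gamma$ and $x(0)=(2+\Gamma,-\frac12,0)$.

For $v=0$, the quantities $W_v(0)$, $\sigma$ and $C_0$ are independent of $K$. By \eqref{eq:bounded}, the constant $C_v$ in \eqref{eq:gap} has an upper bound independent of $K$. Since $\eta F(\eta)\ge K|\eta|$ on $\Omega$, we can choose $K$ so that $\int_0^\infty|\eta|\le1$. Then \eqref{eq:safe} gives $\int_0^\infty|y|\le1+\Gamma$.

The complex variable $\zeta=x^1+\mathrm ix^3$ satisfies $\dot\zeta=\mathrm i\zeta+y$. Therefore
\[
e^{-\mathrm it}\zeta(t)=2+\Gamma+\int_0^te^{-\mathrm i\tau}y(\tau)\,d\tau
\]
converges to a number of modulus at least one. Thus $\zeta$ keeps rotating and $x$ has no limit.
\end{proof}

\begin{remark}
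The same example defeats the full-information feedback $u=-F(y)-\rho\nabla b(y)$ of \cite{RP} when its weight is replaced by an integrable $\rho(t)$. In that case $\dot V=yu\le-K|y|+2\rho$, so $\int_0^\infty|y|\le1$ for large $K$, and the last step of the proof applies.
\end{remark}

\section{Conclusions}
For the observable passive agents of \cite{RP}, one model-free distributed feedback enforces compact, smooth, convex coupled constraints at all times and brings the whole state to an exact vGNE of any Lipschitz monotone game. With $\rho$ and $1/c$ integrable, this guarantee holds for the entire class if and only if $\int_0^\infty\gamma=\infty$. Under strong monotonicity and strict passivity, exponentially decaying $\rho$ and $\gamma$ give exponential convergence with constant $c$.

The results assume noise-free continuous communication. They do not cover private constraint data or unbounded feasible sets, both of which \cite{MLP} allows for affine constraints. These cases, and directed graphs, are left for future work.

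\appendix
\subsection{Proof of Lemma~\ref{lem:affine}}\label{app:affine}
Strong convexity makes $\nabla V$ a bijection with Lipschitz inverse. The map $A=-f\circ(\nabla V)^{-1}$ is continuous and monotone. By Minty's argument,
\[
A(w)=0\iff A(w')^\top(w'-w)\ge0\quad\text{for all }w'.
\]
The forward implication is monotonicity. For the converse, put $w'=w+t\xi$, divide by $t$, and let $t\downarrow0$, with $\xi$ arbitrary. Hence $Z=A^{-1}(0)$ is an intersection of convex sets and is convex.

By Assumption~\ref{as:plant}(c,d), for each $v$ the point $w(v)=\nabla V(\pi(v))$ is the only $w\in Z$ with $G^\top w=v$. For $\lambda\in[0,1]$, the point $\lambda w(v)+(1-\lambda)w(v')$ lies in $Z$, and $G^\top$ maps it to $\lambda v+(1-\lambda)v'$. It therefore equals $w(\lambda v+(1-\lambda)v')$. So $w(\cdot)$ is affine and $\pi=(\nabla V)^{-1}\circ w$ is Lipschitz.

The convex conjugate $V^*$ is $C^1$, with $\nabla V^*=(\nabla V)^{-1}$, and $S(x,v)=V(x)+V^*(w(v))-w(v)^\top x$. Differentiating gives the remaining claims. \hfill$\square$

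\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}
The variables $\eta$ and $\by^i$ lie in $\Omega$, so $z$ and $a$ are bounded. The identity \eqref{eq:s} holds along every solution, and it shows that $s$ is bounded.

The function $w(t)=\nabla V(x(t))$ is locally Lipschitz. Taking difference quotients gives $\dot w^\top\dot x\ge\underline\nu\|\dot x\|^2$ and $\|\dot w\|\le\bar\nu\|\dot x\|$ almost everywhere. Since $f(x)$ is bounded and $G$ has full column rank,
\[
u^\top\dot y=(\dot x-f(x))^\top\dot w\ge\underline\nu\|\dot x\|^2-C\|\dot x\|\ge\kappa\|u\|^2-C,\qquad\|\dot y\|\le C(1+\|u\|).
\]
Furthermore,
\begin{equation}\label{eq:etadot}
\dot\eta=(1+\gamma)\dot y+\gamma r\nabla^2\Psi(s)(u-s)+\dot\gamma\,(y-\tilde y).
\end{equation}
With \eqref{eq:psi}, this gives $u^\top\dot\eta\ge\kappa\|u\|^2-C$ and $\|\dot\eta\|\le C(1+\|u\|)$. By \eqref{eq:input}, $h+u$ is bounded, so $h^\top\dot\eta\le-\kappa\|u\|^2+C$. Also $q^\top\bL q=\dot z^\top\bL^\dagger\dot z\ge\kappa\|\dot z\|^2$.

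Using \eqref{eq:gradient}, $\dot\rho\le0$ and $b\ge0$, we obtain, almost everywhere,
\begin{equation}\label{eq:Phidot}
\dot\Phi\le\frac{\dot c}{c}\Phi+h^\top\dot\eta-\frac1Nq^\top\bL q\le C\Phi-\kappa\omega^2+C .
\end{equation}
For $v\in\interior\Omega$ we have $\Phi(t,v,z_v)=\rho b(v)$ and $q^\top(z-z_v)=-\dot z^\top\bL^\dagger(z-z_v)$. Convexity of $\Phi$ and \eqref{eq:gradient} then give
\begin{equation}\label{eq:Phibound}
\Phi\le\rho b(v)+h^\top(\eta-v)+\frac1Nq^\top(z-z_v)\le\rho b(v)+C\omega\big(\|\eta-v\|+\|z-z_v\|\big),
\end{equation}
with $C$ independent of $v$. Taking $v=y^\circ$ yields $\Phi\le C\omega$. By Young's inequality, \eqref{eq:Phidot} now implies
\[
\dot\Phi\le-\Phi-\kappa\omega^2+C .
\]
Since $\Phi$ is nonnegative and locally Lipschitz in time, it is bounded. Integrating the last inequality bounds the integrals of $\omega^2$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:input}}\label{app:input}
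Lemma~\ref{lem:energy} applies with $T=\infty$. By \eqref{eq:etadot}, $\dot\eta=Mu+\xi$, where
\begin{align*}
M&=(1+\gamma)G^\top\nabla^2V(x)G+\gamma r\nabla^2\Psi(s),\\
\xi&=(1+\gamma)G^\top\nabla^2V(x)f(x)-\gamma r\nabla^2\Psi(s)s+\dot\gamma\,(y-\tilde y).
\end{align*}
The matrix $M$ is symmetric, with $\kappa I\preceq M\preceq CI$. Barbalat's lemma gives $\dot\gamma\to0$, and so $\xi\to0$. Define
\[
\chi=M^{-1}\dot\eta=u+M^{-1}\xi=\zeta-h,\qquad\text{where }\zeta=M^{-1}\xi-\bF(\by)-(\eta-a).
\]
Then $\zeta\to-F(y^*)$. These signals are locally Lipschitz in time. The states are bounded, their derivatives are $O(\omega)$, $V$ is $C^3$ and $\ddot\gamma$ is bounded. Hence $\|\dot M\|+\|\dot\zeta\|\le C\omega$ almost everywhere.

Let $Q=\frac12\chi^\top M\chi+\frac1{2N}q^\top\bL q$. Then $\kappa\omega^2\le1+Q\le C\omega^2$, and
\[
\dot Q=\tfrac12\chi^\top\dot M\chi+\dot\zeta^\top\dot\eta-\Big(\dot h^\top\dot\eta+\frac1N\dot q^\top\dot z\Big).
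\]
Differentiate \eqref{eq:gradient} in time with the direction held fixed, and then choose the direction $(\dot\eta,\dot z)$. Since $\sum_ie^i=\sum_i\dot e^i=0$, the term in parentheses equals
\[
\frac1N\sum_i\Big[\rho\,(\dot\by^i)^\top\nabla^2b(\by^i)\dot\by^i+\dot\rho\,\nabla b(\by^i)^\top\dot\by^i+c\|\dot e^i\|^2+\dot c\,(e^i)^\top\dot e^i\Big].
\]
By \eqref{eq:barrier} and completion of squares, this is at least
\[
-\frac{p\dot\rho^2}{4\rho}-\frac{\dot c^2d^2}{4c}\ge-C(\rho+\Phi)\ge-C .
\]
Thus $\dot Q\le C\omega^3$ and $\frac d{dt}\log(1+Q)\le C\omega$.

We now use the uniform Gr\"onwall argument. By Lemma~\ref{lem:energy}, each interval $[t-1,t]$ with $t\ge1$ contains a time at which $Q\le C$, and $\int_{t-1}^t\omega\le C$. Integrating from that time to $t$ bounds $Q(t)$. Consequently $\omega$ and $\dot\eta$ are bounded, and $\dot Q\le C$.

By \eqref{eq:convex} and \eqref{eq:errors}, $(\eta,z)\to(y^*,z_{y^*})$. In \eqref{eq:Phibound}, let $t\to\infty$ and then let $v\to y^*$ within $\interior\Omega$. This gives $\Phi\to0$. Since $h+F(y^*)=-\chi+o(1)$ and $\dot\eta=M\chi$, the first inequality in \eqref{eq:Phidot} yields
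\[
\frac d{dt}\big(\Phi+F(y^*)^\top\eta\big)\le-2Q+o(1).
\]
The function being differentiated converges, so $\int_{t-1}^tQ\to0$. From $\dot Q\le C$ we get
\[
Q(t)\le\frac1\tau\int_{t-\tau}^tQ+C\tau\qquad\text{for every }\tau\in(0,1].
\]
Hence $Q\to0$. Therefore $\dot z\to0$ and $u=\chi-M^{-1}\xi\to0$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{RP} A.~R. Romano and L.~Pavel, ``An inexact-penalty method for GNE seeking in games with dynamic agents,'' arXiv:2104.11609, 2021.
\bibitem{AC} A.~Allibhoy and J.~Cort\'es, ``Anytime solvers for variational inequalities: the (recursive) safe monotone flows,'' arXiv:2311.09527, 2023.
\bibitem{MLP} Y.~Meng, W.~Li, and L.~Pavel, ``Safe distributed generalized Nash equilibrium seeking via control barrier functions,'' arXiv:2608.24077, 2026.
\bibitem{FPPR} M.~Fazlyab, S.~Paternain, V.~M. Preciado, and A.~Ribeiro, ``Prediction-correction interior-point method for time-varying convex optimization,'' arXiv:1608.07544, 2016.
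\bibitem{GPa} D.~Gadjov and L.~Pavel, ``On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information,'' arXiv:2104.11096, 2021.
\bibitem{LP} W.~Li and L.~Pavel, ``Passivity-based gradient-play dynamics for distributed generalized Nash equilibrium seeking,'' arXiv:2408.12536, 2024.
\bibitem{TLB} T.~Tatarenko, P.~Latafat, and A.~Bemporad, ``A hierarchical variational inequality approach to generalized Nash equilibrium seeking with nonlinear shared constraints,'' arXiv:2611.10172, 2026.
\bibitem{KNS} J.~Koshal, A.~Nedi\'c, and U.~V. Shanbhag, ``Distributed algorithms for aggregative games on graphs,'' \emph{Oper. Res.}, vol.~64, no.~3, 2016.
\bibitem{XB} L.~Xiao and S.~Boyd, ``Optimal scaling of a gradient method for distributed resource allocation,'' \emph{J. Optim. Theory Appl.}, vol.~129, no.~3, 2006.
\bibitem{IRS} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, 2002.
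\bibitem{FP} F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{SP} J.~W. Simpson-Porco, ``Equilibrium-independent dissipativity with quadratic supply rates,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~4, 2019.
\bibitem{RPm} A.~R. Romano and L.~Pavel, ``Dynamic NE seeking for multi-integrator networked agents with disturbance rejection,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, no.~1, 2020.
\end{thebibliography}

\end{document}
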